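# Data Reuse in Linear Regression: Repeating Blocks Is Nearly Optimal, Repeating Epochs Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, full-batch *gradient descent* (GD) and one-pass *stochastic gradient descent* (SGD) can each be polynomially worse than the other. Wu, Bartlett, Kakade, Lee and Yu (2025) established this incomparability. They asked whether multi-epoch SGD improves on the better of the two, and how data should be reused optimally. We answer the first question. We answer the second up to logarithmic factors, within a broad class of gradient methods.

There are three findings. First, we prove an *instance-wise* lower bound for all stable methods built from long passes over the data, with any data-independent order, batch sizes, stepsizes and averaging. Second, *block GD* matches this bound on every problem with bounded signal-to-noise ratio, using $O(\log^2 n)$ times as many samples. It runs GD on each of $O(\log n)$ disjoint blocks in turn and never returns to a block. Third, the usual ways of reusing data are polynomially separated. For each $a\in(0,1/4]$ there is one problem on which GD, SGD and randomly reshuffled SGD have risk $\widetilde\Omega(n^{-2a})$, the best multi-epoch SGD has risk $\widetilde\Theta(n^{-4a})$, and block GD has risk $\widetilde O(1/n)$.

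## 1 Introduction

When samples are scarcer than computation, a gradient method visits each sample many times. The usual practice is to run *epochs*, which are complete passes through the training set. Many other schedules are possible, and they produce different estimators from the same data.

Linear regression allows these estimators to be compared one problem at a time. Wu et al. (2025) showed that early-stopped GD *dominates* ridge regression: its risk is never larger by more than a constant factor and is sometimes polynomially smaller. They also showed that neither GD nor one-pass SGD dominates the other. One pass can be too short to learn weak directions, while GD pays a bias for memorizing its samples. Their paper ends by asking whether multi-epoch SGD dominates the best of the two, and whether some other form of reuse is better still.

In this work, the schedule itself is the object to be optimized. We determine the best risk that multi-pass methods can attain on each problem, up to logarithmic factors in the sample size, and give a simple schedule that attains it. Table 1 shows how far the usual methods can be from this optimum.

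| method | best risk on the problem of Theorem 4.1 |
|---|---|
| one-pass SGD, GD, ridge, principal component regression | $\widetilde\Omega(n^{-2a})$ |
| multi-epoch SGD, reshuffled every epoch | $\widetilde\Omega(n^{-2a})$ |
| multi-epoch SGD, one fixed order | $\widetilde\Theta(n^{-4a})$ |
| multi-epoch SGD, any orders | $\Omega(n^{-4a})$ |
| block GD | $O(\log^2(n)/n)$ |

*Table 1: Risks on a single problem, for any fixed $a\in(0,1/4]$.*

**Contributions.** We first show that **block GD nearly dominates all multi-pass methods** (Theorem 3.3). No condition is placed on the spectrum or on the direction of the signal. The main ingredient is a lower bound that holds for every schedule in the class and for any number of passes. It rests on a structural fact: each such schedule learns an eigendirection by an amount that is determined, up to constants and until saturation, by its total stepsize.

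Second, we show that **multi-epoch SGD can beat the best of GD and SGD polynomially** (Theorem 4.1). In our example the gain is obtained by keeping the order fixed, and random reshuffling removes it.

Third, we show that **no ordering of epochs is optimal**. On the same example, block GD improves on all of them by a factor $\widetilde\Omega(n^{1-4a})$, where $a>0$ may be arbitrarily small.

As a by-product, we disprove the conjecture of Wu et al. (2025) that GD with oscillatory stepsizes dominates negative ridge (Proposition 4.2).

**Notation.** The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ suppress powers of $\log n$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2:=v^\top Av$. The standard basis vectors are $e_j$.

## 2 Preliminaries

**Linear regression.** Let $y=x^\top w^*+\varepsilon$ with $x\in\mathbb R^d$. We work in an eigenbasis of the covariance, so that $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. No constant depends on $d$. The excess risk is $\mathcal E(w):=\|w-w^*\|_\Sigma^2$. The data are $n$ independent samples $(x_i,y_i)$. The design matrix $X$ has columns $X_j$, and the response vector is $\mathbf y$.

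We use the setting of Wu et al. (2025), which contains every Gaussian design.

**Assumption 1.** The entries of $z:=\Sigma^{-1/2}x$ are independent, symmetric and $\sigma_x^2$-subgaussian. Moreover, $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]=\sigma^2$.

Fix a bound $\mu_4\ge\max_j\mathbb Ez_j^4$ that depends only on $\sigma_x^2$, and put $c_*:=1/(200\mu_4)$.

**Algorithms.** A *schedule* is a finite deterministic array of weights $\gamma_{s,i}\ge0$. Its output is the last iterate of
$$
w_0=0,\qquad w_s=w_{s-1}-\sum_{i=1}^n\gamma_{s,i}\,x_i(x_i^\top w_{s-1}-y_i).
$$
We use the following terms.

- A *visit* is a pair $(s,i)$ with $\gamma_{s,i}>0$. The *length* of a group of steps is the sum of its weights.
- A schedule is *stable* on $X$ if $\sum_i\gamma_{s,i}x_ix_i^\top\preceq I$ for every $s$.
- A *pass* is a group of consecutive steps that visits no sample twice.
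- For $\rho\in(0,1]$, a pass of length $T$ is *$\rho$-long* if its weights are at most $T/(\rho n)$. A pass through $\rho n$ samples with equal weights is $\rho$-long.
- A *$\rho$-schedule* is a concatenation of passes, all of which are $\rho$-long except possibly the last.

**Definition 2.1** (multi-pass methods). An estimator is a *$\rho$-multi-pass method* if there is an event $\mathcal S$, determined by $XX^\top$ and of probability at least $1-c_*$, with the following property. On $\mathcal S$, the mean of the estimator over its internal randomness equals a fixed convex combination of outputs of $\rho$-schedules that are stable on $\mathcal S$.

For stable stepsizes, the case $\rho=1$ already contains:

- GD and one-pass SGD with arbitrary stepsize sequences;
- multi-epoch SGD with any data-independent orders, any batch size, and one stepsize per epoch;
- SGD with replacement, whose mean is GD;
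- every average of iterates of these methods, including ridge regression (Neu and Rosasco, 2018).

Smaller $\rho$ allows passes over subsets and stepsizes that vary within an epoch.

**Block GD** splits the data into $L$ disjoint blocks of $m$ samples. It takes $K$ steps of GD with stepsize $\eta$ on the first block, so each sample of that block has weight $\eta/m$ in each step. It continues from the result on the second block, and so on. This is itself a $(1/L)$-schedule.

**Additional notation.** Let $\Sigma_{k:\infty}$ be $\Sigma$ with its first $k$ eigenvalues set to zero. The effective dimensions of orders two and one are
$$
D(t):=\sum_j\min\{1,t\lambda_j\}^2,\qquad D_1(t):=\sum_j\min\{1,t\lambda_j\}.
$$
We abbreviate
$$
D^{[k]}:=D(1/\lambda_k)=k+\frac{\sum_{j>k}\lambda_j^2}{\lambda_k^2},\qquad 
D_1^{[k]}:=D_1(1/\lambda_k)=k+\frac{\sum_{j>k}\lambda_j}{\lambda_k},
$$
and set both to zero for $k=0$.

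## 3 Block GD nearly dominates all multi-pass methods

**A lower bound for multi-pass methods.** Our first theorem limits what reuse can achieve. It is proved in Appendix A.

**Theorem 3.1** (a lower bound for multi-pass methods). *Under Assumption 1, there are $c_0,c_1,c_2\ge1$ depending only on $\sigma_x^2$ such that the following holds. For every $\rho$-multi-pass method $\hat w$ with $n\ge c_0$ samples, there is an index $k\ge0$ with*
$$
D_1^{[k]}\le c_2n
\qquad\text{and}\qquad
\mathbb E\,\mathcal E(\hat w)\ge\frac14\|w^*\|^2_{\Sigma_{k:\infty}}+\frac{\rho^2}{c_1}\cdot\frac{\sigma^2D^{[k]}}{n}.
$$

The theorem identifies two costs. To learn direction $k$, a method must accept variance from all stronger directions and from the weaker ones in proportion to $\lambda_j^2/\lambda_k^2$. Directions with $D_1^{[k]}\gg n$ cannot be learned, however many passes are made.

**A matching bound for block GD.** The lower bound charges nothing for the signal in the first $k$ directions. GD can retain a polynomially large bias there (Wu et al., 2025). Block GD reduces this bias geometrically in the number of blocks. The proof is in Appendix B.

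**Theorem 3.2** (an upper bound for block GD). *Under Assumption 1, there are $c_0,c_3\ge1$ depending only on $\sigma_x^2$ such that the following holds. Let $k\ge1$, and run block GD with*
$$
\eta\le\frac1{2\lambda_1},\qquad \frac4{\lambda_k}\le\eta K\le\frac8{\lambda_k},\qquad m\ge c_3\big(D_1^{[k]}+LD^{[k]}\big).
$$
*There is an event $\mathcal G$, determined by the covariates and of probability at least $1-Le^{-m/c_0}$, such that*
$$
\mathbb E[\mathcal E(\hat w^{\rm block})1_{\mathcal G}]\le3\|w^*\|^2_{\Sigma_{k:\infty}}+2^{-L}\|w^*\|_\Sigma^2+512\big(\|w^*\|_\Sigma^2+L\sigma^2\big)\frac{D^{[k]}}m .
$$

**Block GD is nearly optimal.** As in Zou et al. (2021), we compare methods while allowing a polylogarithmic increase in the sample size.

**Theorem 3.3** (instance-wise optimality). *Suppose that Assumption 1 holds and $\|w^*\|_\Sigma^2\le b\sigma^2$. There is $c\ge2$ depending only on $\sigma_x^2$ and $b$ such that the following holds. For $n\ge c_0$, let*
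$$
L=\lceil\log_2(cn/\rho^2)\rceil,\qquad m=\lceil cLn/\rho^2\rceil,\qquad 0<\eta\le1/(2\lambda_1).
$$
*For every $\rho$-multi-pass method $\hat w$ with $n$ samples, there is $K\ge0$ such that*
$$
\mathbb E[\mathcal E(\hat w^{\rm block})1_{\mathcal G}]\le12\,\mathbb E\,\mathcal E(\hat w),\qquad \Pr(\mathcal G)\ge1-Le^{-m/c_0}.
$$

*Proof.* Take $k$ from Theorem 3.1. If $k=0$, choose $K=0$. Otherwise choose $K$ as in Theorem 3.2. The condition on $m$ holds for large $c$, because $D^{[k]}\le D_1^{[k]}\le c_2n$. Since $D^{[k]}\ge1$, the last two terms of the upper bound sum to at most
$$
\frac{513(b+1)}c\cdot\frac{\rho^2\sigma^2D^{[k]}}n .
$$
For $c\ge513(b+1)c_1$, the claim follows from the lower bound. ∎

For constant $\rho$, block GD uses $O(n\log^2n)$ samples. The competitor may tune its orders, stepsizes and averaging with full knowledge of the problem. Given a stable stepsize, block GD needs only the number $K$ to be tuned.

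**Schedules without long passes.** On a natural subclass of problems, the comparison needs no pass structure.

**Corollary 3.4** (arbitrary schedules). *In the setting of Theorem 3.3, suppose that $\lambda_jw_j^{*2}$ is non-increasing in $j$ and that $D^{[k]}\le Ak$ for all $k$. Replace $\rho^2$ by $1/A$ and $12$ by $48$. The conclusion then holds against every estimator $\hat w=X^\top M\mathbf y$ for which $M$ is a function of $XX^\top$ and $\Pr(\|I-X^\top MX\|\le1)\ge3/4$.*

The proof is in Appendix A.3. These estimators include all stable schedules, even those chosen after inspecting the Gram matrix. The spectral condition holds, uniformly in $d$, for $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$.

## 4 Epochs versus blocks

Theorem 3.3 leaves open whether multi-epoch SGD is also nearly optimal. This section shows that it lies strictly between the earlier methods and block GD.

### 4.1 A strict hierarchy

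Here SGD uses one sample per step and stepsizes at most $1/4$. It outputs any fixed convex combination of its iterates. In multi-epoch SGD, the stepsize is constant within each epoch and may change arbitrarily between epochs. The number of epochs is unrestricted.

**Theorem 4.1** (a separating example). *Fix $a\in(0,1/4]$, and put $\tau=n^{-a}$ and $\ell=\log n$. Let $z$ have independent Rademacher entries, let the noise be independent and standard normal, and let*
$$
\Sigma=\mathrm{diag}\Big(1,\ \frac{\ell^2}n,\ \frac1{n\ell},\ \underbrace{\frac\tau{n^{10}},\dots,\frac\tau{n^{10}}}_{n^{10}}\Big),\qquad 
w^*=\frac{e_2}{\sqrt{\lambda_2}}+\frac{\tau e_3}{\sqrt{\lambda_3}}.
$$
*As $n\to\infty$, the expected excess risk with $n$ samples is:*

1. *$\widetilde\Omega(n^{-2a})$ for one-pass SGD, stable GD, ridge regression with nonnegative penalty, principal component regression, and multi-epoch SGD with independent uniform reshuffling;*
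2. *$\widetilde O(n^{-4a})$ for multi-epoch SGD with one fixed order, stepsize $1/8$ and $\lceil\ell^3\rceil$ epochs, averaged over the second half of the last epoch;*
3. *$\Omega(n^{-4a})$ for multi-epoch SGD with any data-independent orders;*
4. *$O(\ell^2/n)$ for block GD.*

*The lower bounds are uniform over all tuning parameters.*

The proof is in Appendix C. Here $\|w^*\|_\Sigma^2\le2$ and $1\le\mathrm{tr}\,\Sigma\le2$, so our stepsizes cover the range $\eta\le1/(4\,\mathrm{tr}\,\Sigma)$ of Wu et al. (2025).

**Multi-epoch SGD dominates the best of GD and SGD.** Wu et al. (2025) observed that multi-epoch SGD contains SGD as a special case and gradient flow as a limit. Parts 1 and 2 supply the missing strict improvement. At $a=1/4$, it is from $\widetilde\Omega(n^{-1/2})$ to $\widetilde O(1/n)$.

**Why the order matters.** The following picture guides the proof. The many weak directions give each sample a private memory. A sample visited before a signal direction has been learned stores part of that direction's residual. Visiting the sample again near the end of training puts some of the error back.

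GD and reshuffled SGD finish on samples that they also started with. A fixed order avoids this overlap for direction 2, which is learned in a fraction of an epoch. No ordering avoids it for direction 3, which takes many epochs. Block GD avoids it for both.

### 4.2 The price of stability

The restriction $D_1^{[k]}\le c_2n$ in Theorem 3.1 comes from the nonexpansiveness of stable updates. Ridge regression with a negative penalty is not subject to it (Kobak et al., 2020; Tsigler and Bartlett, 2023). Wu et al. (2025) conjectured that GD dominates this estimator once stepsizes up to $2n/\|XX^\top\|$ are allowed. Such steps are still nonexpansive, which gives a counterexample.

**Proposition 4.2** (oscillatory GD does not dominate negative ridge). *Take $z$ and the noise as in Theorem 4.1. Let $\lambda_1=1/(8n)$, followed by $n^{10}$ eigenvalues equal to $n^{-10}$, and let $w^*=e_1/\sqrt{\lambda_1}$. With probability $1-o(1)$, the following bounds hold for the risk conditional on $X$.*

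- *GD has risk at least $1/4$ for every $\eta\le2n/\|XX^\top\|$ and every stopping time.*
- *The estimator $X^\top(XX^\top+n\lambda I)^{-1}\mathbf y$ with $n\lambda=\lambda_1-1$ has risk $O(1/n)$.*

*Proof.* Write $XX^\top=\lambda_1zz^\top+G$, where now $z=X_1/\sqrt{\lambda_1}$. By Hoeffding's inequality, $\|G-I\|\le n^{-2}$ with probability $1-o(1)$.

On this event, the projection of $e_1$ on the row space of $X$ has squared norm at most $n\lambda_1/\lambda_{\min}(G)\le1/4$. The matrix $P=(I-\eta X^\top X/n)^K$ is a symmetric contraction that fixes $\ker X$. Hence $P_{11}\ge1/2$, which gives the first claim.

The eigenvalues of $B:=G+n\lambda I$ are $(1+o(1))\lambda_1$. By the Sherman–Morrison formula, the ridge estimator satisfies
$$
\sqrt{\lambda_1}\hat w_1=\frac{\lambda_1z^\top B^{-1}(z+\varepsilon)}{1+\lambda_1z^\top B^{-1}z}.
$$
This has mean $1-O(1/n)$ and variance $O(1/n)$. The other coordinates contribute $O(n^{-10}\cdot\lambda_1^{-2}\cdot n)$. ∎

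## 5 Additional related works

**Statistical dominance.** Instance-wise comparisons in linear regression include Dhillon et al. (2013), Ali et al. (2019), Zou et al. (2021) and Wu et al. (2025). Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. Theorem 3.3 addresses the analogous question for gradient schedules, whose updates do not commute and do not define a spectral filter. Theorem 4.1 shows that their optimal method can be polynomially worse than ours. Zhao (2026) and Cheng (2026) analyze filters with negative regularization, which lie outside our class.

**Multiple passes.** Rates for multiple passes under source or capacity conditions appear in Rosasco and Villa (2015), Pillaud-Vivien et al. (2018) and Lin et al. (2025). Yan et al. (2025) quantify the value of additional epochs in specific linear models. Zou et al. (2022) proved that SGD with replacement is no better than GD. Fan and Wang (2026) derive mean-field equations for multi-pass SGD in a proportional limit. Ranade and Sahai (2026) study, in a spiked model, how the first pass differs from later ones. For optimization error, reshuffling and a fixed order are compared by Safran and Shamir (2020) and Yun et al. (2021). We know of no earlier instance-wise risk lower bound that is uniform over data orders.

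**Reusing a block.** Taking several steps on one batch is an existing idea. It appears in minibatch-prox (Wang et al., 2017) and in data echoing (Choi et al., 2019; Agarwal et al., 2020). Our contribution is its instance-wise optimality.

**Techniques.** Lemma A.1 is the energy inequality behind the robustness of least mean squares (Hassibi et al., 1996). Isolating one column of the design follows Bartlett et al. (2020), and the sign-symmetry argument follows Zou et al. (2021). Lemma C.1 is a finite-sample form of the cavity method.

## 6 Concluding remarks

Among stable multi-pass methods for linear regression, it is nearly optimal on every problem to reuse a block many times and then discard it. Running epochs can be polynomially worse, and reshuffling them can cost a further polynomial factor. Two limitations remain.

**Short passes.** For general problems, Theorem 3.3 weakens as $\rho$ decreases. Corollary 3.4 removes the pass condition only on a subclass. We do not know whether it can be removed for all problems.

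**Logarithmic factors.** We do not claim that the factor $\log^2n$ is sharp. A schedule that is optimal up to a constant factor at the same sample size would require a finer analysis near the threshold $D_1^{[k]}\approx n$.

## References

- Agarwal, Anil, Koren, Talwar, Zhang (2020). Stochastic optimization with laggard data pipelines. NeurIPS.
- Ali, Kolter, Tibshirani (2019). A continuous-time view of early stopping for least squares regression. AISTATS.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. PNAS.
- Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Choi, Passos, Shallue, Dahl (2019). Faster neural network training with data echoing. Preprint.
- Dhillon, Foster, Kakade, Ungar (2013). A risk comparison of ordinary least squares vs ridge regression. JMLR.
- Fan, Wang (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
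- Hassibi, Sayed, Kailath (1996). $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing.
- Kim, Fu, Bartlett, Lee, Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- Kobak, Lomond, Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. JMLR.
- Koltchinskii, Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. Bernoulli.
- Lin, Wu, Bartlett (2025). Improved scaling laws in linear regression via data reuse. Preprint.
- Neu, Rosasco (2018). Iterate averaging as regularization for stochastic gradient descent. COLT.
- Pillaud-Vivien, Rudi, Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS.
- Ranade, Sahai (2026). The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
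- Rosasco, Villa (2015). Learning with incremental iterative regularization. NeurIPS.
- Safran, Shamir (2020). How good is SGD with random shuffling? COLT.
- Tsigler, Bartlett (2023). Benign overfitting in ridge regression. JMLR.
- Wang, Wang, Srebro (2017). Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT.
- Wu, Bartlett, Kakade, Lee, Yu (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Yan et al. (2025). Larger datasets can be repeated more: a theoretical analysis of multi-epoch scaling in linear regression. Preprint.
- Yun, Sra, Jadbabaie (2021). Open problem: can single-shuffle SGD be better than reshuffling SGD and GD? COLT.
- Zhao (2026). Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.
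- Zou, Wu, Braverman, Gu, Foster, Kakade (2021). The benefits of implicit regularization from SGD in least squares problems. NeurIPS.
- Zou, Wu, Braverman, Gu, Kakade (2022). Risk bounds of multi-pass SGD for least squares in the interpolation regime. NeurIPS.

## Appendix A. Proof of Theorem 3.1

**Notation.** A visit $v$ has weight $\gamma_v$ and covariate $x_v$. For functions on visits, put $\langle h,h'\rangle_\gamma:=\sum_v\gamma_vh_vh'_v$. A column $X_j$ is regarded as such a function. Given a starting state $\theta_0$ and an input $h$, define residuals and states by
$$
r_v=x_v^\top\theta_{s-1}+h_v\quad(v\text{ in step }s),\qquad 
\theta_s=\theta_{s-1}-\sum_{v\text{ in step }s}\gamma_vr_vx_v. \tag{1}
$$
The error $w_s-w^*$ solves (1) with $\theta_0=-w^*$ and $h=-\varepsilon$. We also use (1) with the covariates restricted to a subset of coordinates, which preserves stability.

When $\theta_0=0$, we write $r=Rh$ and call $R$ the *response map*. The entry $(R-I)_{vv'}$ vanishes unless $v'$ belongs to an earlier step than $v$. A nonzero starting state affects the residuals in the same way as the additional input $x_v^\top\theta_0$.

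### A.1 Basic lemmas

**Lemma A.1** (energy). *For a stable schedule, and for each of its initial segments,*
$$
\|\theta_{\rm end}\|^2+\|r-h\|_\gamma^2\le\|\theta_0\|^2+\|h\|_\gamma^2 .
$$
*In particular, $\|R\|_\gamma\le2$.*

*Proof.* Within one step, stability gives $\|\sum_v\gamma_vr_vx_v\|^2\le\sum_v\gamma_vr_v^2$. Therefore
$$
\|\theta_s\|^2-\|\theta_{s-1}\|^2\le\sum_v\gamma_v\big[-2r_v(r_v-h_v)+r_v^2\big]=\sum_v\gamma_v\big[h_v^2-(r_v-h_v)^2\big].
$$
Sum over the steps. ∎

The output of a schedule has the form $X^\top M\mathbf y$, where $M$ is a function of $XX^\top$. Its *error map* $P:=I-X^\top MX$ is the product of the step matrices, and is a contraction under stability. The form and the contraction property are preserved by convex combinations.

**Lemma A.2** (reduction to one number per direction). *Suppose that $\hat w=X^\top M\mathbf y$ and $\|P\|\le1$ on an event $\mathcal S$. Suppose that $M$ and $\mathcal S$ depend only on $XX^\top$, and that $\Pr(\mathcal S)\ge3/4$. Put $f_j:=\mathbb E[(1-P_{jj})1_{\mathcal S}]$. Then*
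$$
\mathbb E\,\mathcal E(\hat w)\ge\sum_j\Big(\frac14\lambda_jw_j^{*2}\,1\{f_j\le1/4\}+\frac{\sigma^2}nf_j^2\Big).
$$
*Moreover, if $n\ge c_0$ and $D_1^{[j]}>c_2n$, then $f_j\le1/4$.*

*Proof.* On $\mathcal S$ we have $\hat w-w^*=-Pw^*+X^\top M\varepsilon$. So coordinate $j$ contributes at least
$$
\lambda_j\mathbb E[(Pw^*)_j^21_{\mathcal S}]+\sigma^2\lambda_j\mathbb E[\|M^\top X_j\|^21_{\mathcal S}].
$$
Flipping the sign of $X_j$ preserves the law of $X$ and the matrix $XX^\top$, and it flips $P_{jq}$ for $q\ne j$. Thus $\mathbb E[(Pw^*)_j1_{\mathcal S}]=(\Pr(\mathcal S)-f_j)w_j^*$, and Jensen's inequality gives the bias term. Since $1-P_{jj}=X_j^\top MX_j$, Cauchy–Schwarz gives
$$
f_j^2\le n\lambda_j\,\mathbb E[\|M^\top X_j\|^21_{\mathcal S}],
$$
which gives the variance term.

Let $Q$ project on the row space of $X$. Then $I-P=Q(I-P)Q$, so $f_j\le2\,\mathbb E\|Qe_j\|^2$. Put $z_q=X_q/\sqrt{\lambda_q}$ and $a_q=\min\{1,\lambda_q/\lambda_j\}$, so that $XX^\top\succeq\lambda_j\sum_qa_qz_qz_q^\top$. For weights in $[0,1]$, Lemma 9 of Bartlett et al. (2020) gives
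$$
\lambda_{\min}\Big(\sum_qa_qz_qz_q^\top\Big)\ge\frac1c\sum_qa_q-cn
$$
with probability at least $1-2e^{-n/c}$, where $c$ depends only on $\sigma_x^2$. For large $c_2$, the right side is at least $16n$. On this event, $\|Qe_j\|^2=X_j^\top(XX^\top)^{-1}X_j\le\|z_j\|^2/(16n)$. Hence $\mathbb E\|Qe_j\|^2\le1/16+2e^{-n/c}\le1/8$ for $n\ge c_0$. ∎

### A.2 How much a schedule learns

Let $t_\rho:=\sup\{t:D_1(t)\le c_*\rho n\}$, which may be infinite.

**Lemma A.3** (learning profile). *Consider a $\rho$-schedule of length $t$ that is stable on an event $\mathcal S$ with $\Pr(\mathcal S)\ge1-c_*$. For every $j$,*
$$
\frac1{256}\min\{t\lambda_j,\ t_\rho\lambda_j,\ c_*\}\ \le\ f_j\ \le\ 2\min\{t\lambda_j,1\}.
$$

*Proof.* Write $\lambda=\lambda_j$ and $a=X_j$, and assume $t>0$. Run (1) from $e_j$ with zero input, so the final state is $Pe_j$. The shifted state $\theta_s-e_j$ starts at zero, has input $a$, and has the same residuals. By Lemma A.1, on $\mathcal S$,
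$$
1-P_{jj}=\langle a,r\rangle_\gamma\le2\|a\|_\gamma^2 .
$$
Since $\mathbb E\|a\|_\gamma^2=t\lambda$ and $\|P\|\le1$, the upper bound follows.

For the lower bound, Lemma A.1 gives, on $\mathcal S$,
$$
1-P_{jj}\ge\tfrac12\big(1-\|Pe_j\|^2\big)\ge\tfrac12\|r\|_\gamma^2 . \tag{2}
$$
It therefore suffices to find large residuals early in the schedule. Put $u:=\min\{t,t_\rho,c_*/\lambda\}$. Over any initial segment of length $u'$, Lemma A.1 also gives
$$
\mathbb E\big[\max_s\|\theta_s-e_j\|^21_{\mathcal S}\big]\le\lambda u'. \tag{3}
$$

*One pass.* We claim that the residuals of a pass of length $T$ satisfy
$$
\mathbb E[\|r\|_\gamma^21_{\mathcal S}]\ge\lambda T/4 \tag{4}
$$
in each of two cases:

- (i) the pass is $\rho$-long and lies within an initial segment of length at most $u$;
- (ii) the pass is started at $e_j$, is stable on $\mathcal S$, and has $T\le u$.

In proving (4), inner products refer only to the visits of this pass. Let $\gamma_{\max}$ be its largest weight.

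Consider case (i). Let $R$ be the response map of the pass with coordinate $j$ deleted. Let $\mathcal S'\supseteq\mathcal S$ be the event that this reduced pass is stable. Both are independent of $a$, and $\|R\|_\gamma\le2$ on $\mathcal S'$. Let $\vartheta$ be the state at the start of the pass, and let $1+\delta_v$ be coordinate $j$ of the state just before visit $v$. With $\circ$ denoting the entrywise product,
$$
r=Ra+R(a\circ\delta)+\sum_{q\ne j}\vartheta_qRX_q .
$$
The state $\vartheta$ may depend on $a$ through earlier passes. We remove its leading coordinates by a projection. Put $k=\#\{q:\lambda_q>1/u\}$, so that
$$
k+u\sum_{q>k}\lambda_q=D_1(u)\le c_*\rho n\le c_*T/\gamma_{\max}. \tag{5}
$$
Let $\Pi$ be the $\gamma$-orthogonal projection on the complement of $\mathrm{span}\{RX_q:q\le k,\ q\neq j\}$. It is independent of $a$, and
$$
\langle\Pi a,r\rangle_\gamma=\underbrace{\langle a,\Pi Ra\rangle_\gamma}_{Z_1}+\underbrace{\langle\Pi a,R(a\circ\delta)\rangle_\gamma}_{Z_2}+\underbrace{\sum_{q>k,\,q\ne j}\vartheta_q\langle a,\Pi RX_q\rangle_\gamma}_{Z_3}.
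$$

Within a pass, the entries of $a$ are independent with mean zero and variance $\lambda$. The diagonal entries of $R$ equal one. On $\mathcal S'$, the operator $(I-\Pi)R$ has rank at most $k$ and norm at most $2$. With $\Gamma=\mathrm{diag}(\gamma_v)$, it follows on $\mathcal S'$ that
$$
\mathbb E_aZ_1=\lambda\,\mathrm{tr}(\Gamma\Pi R)\ge\lambda(T-2k\gamma_{\max})\ge(1-2c_*)\lambda T.
$$
Also $|Z_1|\le2\|a\|_\gamma^2$ on $\mathcal S'$, and $\mathbb E\|a\|_\gamma^4\le\mu_4(\lambda T)^2$. Applying Cauchy–Schwarz on $\mathcal S'\setminus\mathcal S$ yields
$$
\mathbb E[Z_11_{\mathcal S}]\ge\big(1-3c_*-2\sqrt{\mu_4c_*}\big)\lambda T.
$$

Next, $|Z_2|\le2\|a\|_\gamma^2\max_v|\delta_v|$ on $\mathcal S$. By (3) and $\lambda u\le c_*$,
$$
\mathbb E[|Z_2|1_{\mathcal S}]\le2\sqrt{\mu_4c_*}\,\lambda T .
$$

Finally, for $q\ne j$,
$$
\mathbb E[\langle a,\Pi RX_q\rangle_\gamma^21_{\mathcal S'}]\le\lambda\gamma_{\max}\mathbb E[\|\Pi RX_q\|_\gamma^21_{\mathcal S'}]\le4\lambda\gamma_{\max}T\lambda_q .
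$$
Cauchy–Schwarz, (3) and (5) then give
$$
\mathbb E[|Z_3|1_{\mathcal S}]\le\Big(\lambda u\cdot4\lambda\gamma_{\max}T\sum_{q>k}\lambda_q\Big)^{1/2}\le2\sqrt{c_*}\,\lambda T .
$$

By the choice of $c_*$, we obtain $\mathbb E[\langle\Pi a,r\rangle_\gamma1_{\mathcal S}]\ge\lambda T/2$. Since $\mathbb E\|\Pi a\|_\gamma^2\le\lambda T$, Cauchy–Schwarz proves (4). In case (ii), $\vartheta_q=0$ for all $q\ne j$, and the same argument applies with $\Pi=I$ and $Z_3=0$.

*Combining passes.* Take the longest initial group of passes that excludes the last pass and has length $t_0\le u$. If $t_0\ge u/32$, summing (4) over this group gives $\mathbb E[\|r\|_\gamma^21_{\mathcal S}]\ge\lambda u/128$.

Otherwise, the next pass has length at least $u-t_0\ge u/2$. Truncate it to length $u/2$, scaling down the weights of the last retained step if necessary. This preserves stability and the retained residuals, and increases no weight. Let $r^\circ$ be the residuals of the truncated pass started at $e_j$ instead of $\vartheta$. Lemma A.1 gives $\|r-r^\circ\|_\gamma\le\|\vartheta-e_j\|$ on these visits. By (3) and case (ii),
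$$
\mathbb E[\|r\|_\gamma^21_{\mathcal S}]\ge\frac12\cdot\frac{\lambda u}8-\lambda t_0\ge\frac{\lambda u}{32}.
$$
In both situations, (2) gives $f_j\ge\lambda u/256$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* By Jensen's inequality, we may average over the internal randomness. The method is then, on $\mathcal S$, a mixture of schedules with weights $\pi_\alpha$ and lengths $t_\alpha$. Each $f_j$ is the corresponding mixture.

Let $k$ be the largest index with $f_k>1/4$, or zero if there is none. Lemma A.2 gives $D_1^{[k]}\le c_2n$ and the bias term. It remains to bound $\sum_jf_j^2$ when $k\ge1$.

Put $t^*=1/\lambda_k$ and $t'=\min\{t^*,t_\rho\}$. The upper bound in Lemma A.3 gives $\sum_\alpha\pi_\alpha\min\{1,t_\alpha/t^*\}\ge1/8$. Also $\min\{t_\alpha,t_\rho\}\ge\min\{1,t_\alpha/t^*\}\,t'$. The lower bound in Lemma A.3 therefore gives
$$
f_j\ge\frac{c_*}{2048}\min\{1,t'\lambda_j\}\quad\text{for all }j,\qquad\text{so}\qquad\sum_jf_j^2\ge\Big(\frac{c_*}{2048}\Big)^2D(t').
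$$

We finish by showing that $D(t')\ge D(t^*)/B^2$ for $B=2c_2/(c_*\rho)$. This is immediate if $t^*\le Bt_\rho$. Otherwise, $D_1(t_\rho)=c_*\rho n$ and $D_1(Bt_\rho)\le D_1(t^*)\le c_2n$. The indices with $t_\rho\lambda_j\le1/B$ contribute at most $c_2n/B=c_*\rho n/2$ to $D_1(t_\rho)$. The remaining terms sum to at least $c_2n/B$, and each is at least $1/B$. Hence $D(t_\rho)\ge c_2n/B^2\ge D(t^*)/B^2$. ∎

*Proof of Corollary 3.4.* Let $k$ be the largest index with both $D_1^{[k]}\le c_2n$ and $\lambda_kw_k^{*2}\ge\sigma^2/n$, or zero if there is none. In Lemma A.2, each term with $j\le k$ is at least $\sigma^2/(16n)$. For $j>k$, either $f_j\le1/4$ or $\lambda_jw_j^{*2}<\sigma^2/n$, so the term is at least $\lambda_jw_j^{*2}/16$. Thus
$$
\mathbb E\,\mathcal E(\hat w)\ge\frac1{16}\Big(\|w^*\|_{\Sigma_{k:\infty}}^2+\frac{\sigma^2D^{[k]}}{An}\Big).
$$
Now repeat the proof of Theorem 3.3. ∎

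## Appendix B. Proof of Theorem 3.2

**Notation.** In this appendix, $X$ is the design of one block and $\hat\Sigma=X^\top X/m$. Put $t=\eta K$, $\kappa=1/t$ and $P=(I-\eta\hat\Sigma)^K$. Let $\mathcal B$ be the event
$$
\big\|(\Sigma+\kappa I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\kappa I)^{-1/2}\big\|\le1/2 .
$$

We use Theorem 9 of Koltchinskii and Lounici (2017) in the following form. For a subgaussian vector with covariance $C\preceq I$, and for $u\ge1$, the sample covariance is within $c(\sqrt\xi+\xi)$ of $C$ with probability at least $1-e^{-u}$. Here $\xi=(\mathrm{tr}\,C+u)/m$, and $c$ depends only on the subgaussian constant.

For $C=\Sigma(\Sigma+\kappa I)^{-1}$ we have $\mathrm{tr}\,C\le D_1(t)\le8D_1^{[k]}$. So $\Pr(\mathcal B)\ge1-e^{-m/c_0}$ for large $c_0$ and $c_3$. On $\mathcal B$,
$$
\hat\Sigma+\kappa I\succeq\tfrac12(\Sigma+\kappa I),\qquad \eta\|\hat\Sigma\|\le\tfrac34+\tfrac1{2K}\le1. \tag{6}
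$$

### B.1 One block

Define the *transfer coefficients* $T_{qj}:=(\lambda_q/\lambda_j)\,\mathbb E[P_{qj}^21_{\mathcal B}]$.

**Lemma B.1** (transfer of error). *We have $T_{jj}\le1$ for all $j$, and $T_{jj}\le1/4$ for $j\le k$. Moreover,*
$$
\sum_{q\ne j}T_{qj}\le\frac{16D_1(t)}m,\qquad T_{qj}\le\frac{t^2\lambda_q^2}m\quad(q\ne j).
$$

*Proof.* By (6), $0\preceq P\preceq\kappa(\hat\Sigma+\kappa I)^{-1}$. Thus $0\le P_{jj}\le\min\{1,2\kappa/\lambda_j\}$, which gives the diagonal bounds.

Let a prime denote deletion of coordinate $j$. Put $v=X'^\top X_j/m$ and $\phi_s=e_j^\top(I-\eta\hat\Sigma)^se_j\in[0,1]$. Unrolling the recursion for the other coordinates gives
$$
(Pe_j)'=-\eta\sum_{s=1}^K\phi_{s-1}(I-\eta\hat\Sigma')^{K-s}v=-g(\hat\Sigma')v, \tag{7}
$$
where $0\le g(x)\le\min\{t,1/x\}\le2/(x+\kappa)$ on $[0,1/\eta]$. The bounds (6) pass to principal submatrices, so
$$
\|(Pe_j)'\|_{\Sigma'}\le4\|(\Sigma'+\kappa I)^{-1/2}v\|.
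$$
Since $\mathbb Ev_q^2=\lambda_q\lambda_j/m$, the bound on the sum follows.

For a single entry, (7) gives
$$
|P_{qj}|\le\frac\eta m\sum_{s=1}^K\big|X_q^\top(I-\eta X'X'^\top/m)^{K-s}X_j\big| .
$$
The event $\{\eta\hat\Sigma'\preceq I\}$ contains $\mathcal B$ and is independent of $X_j$. Restricted to this event, each summand has second moment at most $m\lambda_q\lambda_j$. Minkowski's inequality gives $\mathbb E[P_{qj}^21_{\mathcal B}]\le t^2\lambda_q\lambda_j/m$. ∎

### B.2 Proof of Theorem 3.2

*Proof.* A block maps the error $\theta$ to $P\theta+g_0(\hat\Sigma)X^\top\varepsilon/m$, where $g_0(x)=(1-(1-\eta x)^K)/x$. The noise contributes
$$
\frac{\sigma^2\lambda_q}m\,\mathbb E\big[e_q^\top g_0(\hat\Sigma)^2\hat\Sigma e_q\,1_{\mathcal B}\big]
$$
to the risk in coordinate $q$. Because $xg_0(x)^2\le\min\{2/(x+\kappa),t^2x\}$, this is at most $\sigma^2\min\{4,t^2\lambda_q^2\}/m$. The total is at most $\sigma^2\delta$, where $\delta:=64D^{[k]}/m$.

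The current block is independent of $\theta$. The event $\mathcal B$ is invariant under sign flips of columns, so $\mathbb E[P_{qj}P_{qj'}1_{\mathcal B}]=0$ for $j\ne j'$. Hence
$$
\lambda_q\mathbb E[(P\theta)_q^21_{\mathcal B}\mid\theta]=\sum_jT_{qj}\lambda_j\theta_j^2 .
$$

Let $H_p$ and $U_p$ be the expected risks after $p$ blocks in the coordinates $j\le k$ and $j>k$, restricted to the event that $\mathcal B$ holds for these $p$ blocks. Let $\mathcal G$ be this event for $p=L$. For large $c_3$ we have $16D_1(t)/m\le1/4$ and $L\delta\le1/3$. Lemma B.1 gives
$$
H_p\le\tfrac12H_{p-1}+\tfrac14U_{p-1}+\sigma^2\delta,\qquad 
U_p\le U_{p-1}+\delta(H_{p-1}+U_{p-1})+\sigma^2\delta .
$$
Put $\bar U=\max_{p\le L}U_p$. The first inequality implies $H_p\le2^{-p}H_0+\bar U/2+2\sigma^2\delta$. Substituting into the second and summing,
$$
\bar U\le U_0+2\delta H_0+\tfrac32L\delta\,\bar U+2L\sigma^2\delta .
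$$
Thus $\bar U\le2U_0+4\delta H_0+4L\sigma^2\delta$, and
$$
H_L+U_L\le3U_0+2^{-L}H_0+6\delta H_0+8L\sigma^2\delta .
$$
Since $U_0=\|w^*\|^2_{\Sigma_{k:\infty}}$ and $H_0\le\|w^*\|_\Sigma^2$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.1

**Notation.** Write $X_j=\sqrt{\lambda_j}z_j$ for $j\le3$, and let $z_{ij}$ be the entries of $z_j$. Let $Y$ consist of the remaining columns, and put $G=YY^\top$. Then $G_{ii}=\tau$. By Hoeffding's inequality, all off-diagonal entries of $G$ are at most $\tau n^{-3}$ in absolute value, except with probability $2n^2e^{-n^4/2}$. We condition on such a $Y$ throughout.

Since $\|x_i\|^2\le2$, all SGD schedules considered are stable for every design. For the methods in parts 2 and 4, Lemma A.1 bounds $\mathbb E[\|\hat w-w^*\|^2\mid X]$ by $\widetilde O(n)$. Exceptional events of superpolynomially small probability, and the risk in coordinates $j>3$, are therefore negligible.

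For the lower bounds, the sign symmetry used in Lemma A.2 gives
$$
\mathbb E\,\mathcal E(\hat w)\ge(\mathbb EP_{22})^2+\tau^2(\mathbb EP_{33})^2. \tag{8}
$$

### C.1 An approximation for short runs

A *short run* is a sequence of epochs whose stepsizes, counted once per epoch, sum to $\omega\le\ell^4$. Its first and last epochs may be incomplete. Step $s$ visits sample $i_s$ with weight $\gamma_s$. Each sample has total weight at most $\omega$, and the length is $t\le n\omega$.

Let $R_1$ be the response map of coordinate 1 alone. Explicitly,
$$
(R_1h)_s=h_s-z_{i_s1}\sum_{s'<s}\kappa_{ss'}z_{i_{s'}1}h_{s'},\qquad 
\kappa_{ss'}:=\gamma_{s'}\prod_{s'<q<s}(1-\gamma_q),\qquad\sum_{s'<s}\kappa_{ss'}\le1 .
$$
Call coordinate 1 together with the coordinates $j>3$ the *background*, and let $R$ be its response map. Started at zero, its coordinates $j>3$ end at $-Y^\top\mathcal Ar$, where $(\mathcal Ar)_i:=\sum_{s:i_s=i}\gamma_sr_s$. They add $-Cr$ to the residuals, where
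$$
(Cr)_s:=\sum_{s'<s}\gamma_{s'}G_{i_si_{s'}}r_{s'}.
$$
Schur's test gives $\|C\|_\gamma\le2\omega\tau$. Since $R=R_1(I-CR)$,
$$
\|R-R_1\|_\gamma\le8\omega\tau. \tag{9}
$$
Let $R^\circ$ retain only the entries of $R$ with $i_s=i_{s'}$, and define $R_1^\circ$ likewise.

**Lemma C.1** (averaging the signal coordinates). *Consider a short run with standard normal or zero noise. Let it start at a state supported on coordinates $j\in\{2,3\}$, with values $u_j(0)/\sqrt{\lambda_j}$. Let $u_j(s)$ be sequences that are bounded by $2$, depend only on the background, and satisfy*
$$
\Big|u_j(s)-u_j(0)+\lambda_j\sum_{q\le s}\gamma_q\sum_{s'\le q}R^\circ_{qs'}u_j(s'-1)\Big|\le\Delta. \tag{10}
$$
*Put $\bar h_s=\sum_{j=2,3}z_{i_sj}u_j(s-1)-\varepsilon_{i_s}$. Let $\bar\theta_s$ have signal coordinates $u_j(s)/\sqrt{\lambda_j}$, and let its background be driven by $\bar h$. Then*
$$
\max_s\mathbb E\|\theta_s-\bar\theta_s\|^2=\widetilde O(1+n\Delta^2).
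$$

*Proof.* Define $\tilde u_j(s)=u_j(0)-\lambda_j\sum_{q\le s}\gamma_qz_{i_qj}(R\bar h)_q$. Conditionally on the background, $\tilde u_j(s)-u_j(0)$ has the form
$$
z_j^\top(A_2z_2+A_3z_3+A_0\varepsilon).
$$
The three $n\times n$ matrices have operator norm at most $4\lambda_j\omega=\widetilde O(1/n)$. Their squared Frobenius norms, and hence the conditional variance, are $\widetilde O(1/n)$. By (10), the conditional mean of $\tilde u_j(s)$ is within $\Delta$ of $u_j(s)$. So $\mathbb E(\tilde u_j(s)-u_j(s))^2=\widetilde O(\Delta^2+1/n)$.

Let $\tilde\theta$ be $\bar\theta$ with $\tilde u_j$ in place of $u_j$ in the signal coordinates. It solves (1) exactly, with the additional input $\sum_jz_{i_sj}(u_j-\tilde u_j)(s-1)$. Lemma A.1 bounds $\mathbb E\|\theta_s-\tilde\theta_s\|^2$ by $t\cdot\widetilde O(\Delta^2+1/n)$. Both $t$ and $1/\lambda_j$ are $\widetilde O(n)$, which proves the lemma. ∎

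Now fix $j\in\{2,3\}$, and write $\lambda=\lambda_j$ and $\beta=\beta_j:=\tau/(n\lambda_j)$. Thus $\beta_2=\tau/\ell^2$ and $\beta_3=\tau\ell$. The vector
$$
v:=\beta e_j-\beta\sqrt\lambda\,Y^\top G^{-1}z_j
$$
lies in $\ker X$, and $\|v\|^2=(1+o(1))\beta$. Every error map and its transpose fix $v$.

**Lemma C.2** (the image of a signal direction). *Let $P$ be the error map of a short run, and put $p=\prod_s(1-\gamma_s\lambda)$. Write*
$$
Pe_j=pe_j+(1-p)v+\zeta .
$$
*Uniformly over short runs:*

- *(a) $\mathbb E\zeta_j^2=\widetilde O(\tau^2)$.*
- *(b) For $j=3$ and any fixed orders, $\mathbb E\|\zeta\|^2\le(1/2+o(1))\beta$.*
- *(c) Under independent uniform reshuffling, $\mathbb E\|\mathbb E[\zeta\mid X]\|^2=o(\beta)$.*

*Proof.* Apply Lemma C.1 without noise. Take $u_j(s)=p(s):=\prod_{q\le s}(1-\gamma_q\lambda)$, and let the other sequence be zero. The left side of (10) would vanish if $R^\circ=I$.

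A visit made before a given epoch shares its sample with at most one visit of that epoch, and $\kappa_{ss'}$ decreases in $s$. Consequently,
$$
\sum_s\gamma_s\sum_{s'<s:\,i_{s'}=i_s}\kappa_{ss'}\le\omega .
$$
Keeping only diagonal blocks does not increase an operator norm, so (9) also bounds $R^\circ-R_1^\circ$. Thus (10) holds with $\Delta=\lambda(\omega+8t\omega\tau)=\widetilde O(\tau)$.

Rescale by $\sqrt\lambda$, so that the run starts at $e_j$ and $\bar h_s=\sqrt\lambda z_{i_sj}p(s-1)$. Coordinate 1 of $\bar\theta$ is at most $\max_s|\bar h_s|+\|CR\bar h\|_\gamma=\widetilde O(\tau)$ in absolute value. Using (9) and $\|\mathcal Ar\|\le\sqrt\omega\|r\|_\gamma$, we obtain
$$
\mathbb E\big\|Pe_j-pe_j+Y^\top\mathcal AR_1\bar h\big\|^2=\widetilde O(\tau^2)=o(\beta). \tag{11}
$$
This proves (a). Next, write
$$
\mathcal AR_1\bar h=\sqrt\lambda\,(\nu\circ z_j)+\mathcal Ag,\qquad 
\nu_i:=\sum_{s:i_s=i}\gamma_sp(s-1),\qquad g:=(R_1-I)\bar h .
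$$
The average of the $\nu_i$ is $\bar\nu=(1-p)/(n\lambda)$, and $-\sqrt\lambda\,\bar\nu Y^\top z_j$ is within $o(\sqrt\beta)$ of $(1-p)v$.

*Part (b).* Any two of the $\nu_i$ differ by at most $3/4$. Indeed, complete epochs contribute at most $1/4$ times the total decrease of $p(s)$, and each incomplete epoch contributes at most $1/4$. Replacing $\nu$ by $\bar\nu$ therefore changes $Y^\top\mathcal AR_1\bar h$ by $O(\sqrt{\tau n\lambda})=O(\sqrt\beta/\ell)$.

It remains to bound $\mathcal Ag$. We use
$$
\gamma\le(1/4+1/n)\big(1-(1-\gamma)^n\big)\qquad(0\le\gamma\le1/4).
$$
For any sample $i$, its visits in earlier epochs thus contribute at most $1/4+1/n$ to $\sum_{s':i_{s'}=i}\kappa_{ss'}$, by telescoping. The current epoch contributes at most $1/4$. Taking expectation over $z_j$ and applying Cauchy–Schwarz,
$$
\mathbb Eg_s^2\le\lambda\Big(\frac12+\frac1n\Big)\sum_{s'<s}\kappa_{ss'}p(s'-1)^2\le\Big(\frac12+o(1)\Big)\lambda\,p(s-1)^2 .
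$$
For the last step, $(1-\gamma\lambda)^{-2}\le1+3\gamma\lambda$ and another telescoping sum bound the sum by $p(s-1)^2(1+3\lambda)/(1-3\lambda)$.

Let $\eta_e$ be the stepsize of epoch $e$, and let $p_e$ be the value of $p(s)$ at its start. As above, $\sum_e\eta_ep_e\le\bar\nu+3/4\le(1+o(1))/(n\lambda)$. Minkowski's inequality over epochs gives
$$
\mathbb E\|Y^\top\mathcal Ag\|^2\le\Big(\frac12+o(1)\Big)\tau n\lambda\Big(\sum_e\eta_ep_e\Big)^2\le\Big(\frac12+o(1)\Big)\beta .
$$

*Part (c).* Each $i_s$ is uniform, so $\mathbb E\nu_i=\bar\nu$. For $s\ne s'$, the pair $(i_s,i_{s'})$ is uniform either on all pairs or on distinct pairs. The formula for $R_1$ therefore gives
$$
\big|\mathbb E[(\mathcal Ag)_i\mid X]\big|\le\sqrt\lambda\,t\,\frac{|z_1^\top z_j|+1}{n(n-1)} .
$$
Thus $\mathbb E\|Y^\top\mathbb E[\mathcal Ag\mid X]\|^2=\widetilde O(\tau/n)=o(\beta)$. Combine this with (11), averaged over the orders. ∎

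### C.2 The lower bounds

To handle arbitrarily long schedules, we analyze only their two ends. Let $\Pi$ project on $v$, so that $\|\Pi e_j\|^2=(1+o(1))\beta$. Factor the error map as $P=P_2P_{\rm mid}P_1$, corresponding to final, middle and initial segments. Then
$$
P_{jj}=\|\Pi e_j\|^2+\langle\xi_2,P_{\rm mid}\xi_1\rangle,\qquad 
\xi_1=(I-\Pi)P_1e_j,\quad\xi_2=(I-\Pi)P_2^\top e_j. \tag{12}
$$
The middle factor is a contraction, and $P_2^\top$ is the error map of the final segment in reverse order. If both ends are short runs, Lemma C.2 gives $\xi_i=p_i\bar e+(I-\Pi)\zeta_i$, where $\bar e=(I-\Pi)e_j$.

*Proof of part 3.* Take $j=3$, and consider an iterate reached after total length $t$.

If $t\lambda>3\ell$, choose both ends to have length between $\ell/\lambda$ and $(\ell+1)/\lambda$. They are short runs with $p_i\le1/n$. By Lemma C.2(b), the inner product in (12) has expectation at least $-(1/2+o(1))\beta$.

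Otherwise, split the schedule at the step nearest its midpoint in length. Then $P_{\rm mid}=I$, both halves are short runs, and $p_1/p_2\in[1/2,2]$. By parts (a) and (b) of Lemma C.2, $\mathbb E|\langle\bar e,\zeta_i\rangle|=\widetilde O(\tau)$. Hence
$$
\mathbb E\langle\xi_2,\xi_1\rangle\ge\tfrac12p_1p_2-(p_1+p_2)\widetilde O(\tau)-\big(\tfrac12+o(1)\big)\beta\ge-\big(\tfrac12+o(1)\big)\beta .
$$

In both cases,
$$
\mathbb EP_{33}\ge\beta_3/3 . \tag{13}
$$
This inequality is preserved by convex combinations. By (8), the risk is $\Omega(\tau^4)$. ∎

*Proof of part 1.* Stable GD, ridge and principal component regression have positive semidefinite error maps that fix $\ker X$. So $P_{22}\ge(1-o(1))\beta_2$, and (8) applies.

Call an SGD iterate *early* if its total length is at most $1/(4\lambda_3)=n\ell/4$, and *late* otherwise. The first display in the proof of Lemma A.3 gives $P_{33}\ge1/2$ for early iterates. All iterates of one-pass SGD are early, so its risk is at least $\tau^2/4$.

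Now consider reshuffling, with $j=2$. For a late iterate, cut the schedule at two epoch boundaries so that both ends have length in $[n,5n/4]$. Then $p_i\le e^{-\ell^2}$. Conditionally on $X$, the three factors in (12) are independent. Lemma C.2(c) gives $\mathbb EP_{22}\ge(1-o(1))\beta_2$. For an early iterate, the entire run is short, and Lemma C.2(a) gives $\mathbb EP_{22}\ge-\tau\ell^{c}$ for an absolute constant $c$.

Let $\pi$ be the total weight that the output places on early iterates. If $\pi\ge\ell^{-c-3}$, then (13) and the bound for early iterates give $\mathbb EP_{33}\ge\pi/2$. Otherwise, $\mathbb EP_{22}\ge\beta_2/2$ for large $n$. In either case, (8) is $\widetilde\Omega(\tau^2)$. ∎

### C.3 The upper bounds

*Proof of part 2.* Here $\gamma=1/8$ and there are $K=\lceil\ell^3\rceil$ epochs, so the whole schedule is a short run. Let $W$ be the last $\lfloor n/2\rfloor$ steps. The output is the average of $w_{s-1}$ over $s\in W$. Call a quantity *negligible* if it is smaller than every power of $1/n$.

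Let $u_j$ solve (10) with $\Delta=0$, starting from $u_2(0)=-1$ and $u_3(0)=-\tau$. In a fixed order, the nonzero entries of $R^\circ-I$ join steps separated by a positive multiple of $n$. By (9), the absolute row sums of this matrix are at most
$$
\mu:=K\big((7/8)^{n-1}+8\omega\tau\big)=\widetilde O(\tau).
$$
Put $p_j(s)=(1-\gamma\lambda_j)^s$. Then $u_j=u_j(0)p_j+V_ju_j$, where
$$
(V_jf)(s):=-\gamma\lambda_j\sum_{q\le s}(1-\gamma\lambda_j)^{s-q}\sum_{s'<q}R^\circ_{qs'}f(s'-1).
$$
The operator $V_j$ has norm at most $\mu$ in the supremum norm. Therefore $|u_j|\le2|u_j(0)|$ and
$$
u_j=u_j(0)\big(p_j+V_jp_j+O(\mu^2)\big).
$$

*Signal coordinates.* In the last epoch, $p_3$ is negligible, so $u_3=\widetilde O(\tau^2)$ there.

The sequence $p_2$ is negligible after the first quarter of the first epoch. Because the order is fixed, the inner sum defining $V_2p_2$ is negligible unless $q$ lies in the first quarter of its epoch. For $s\in W$, every such $q$ precedes $s-1$ by at least $n/5$ steps, and $(1-\gamma\lambda_2)^{n/5}$ is negligible. Hence $u_2(s-1)=\widetilde O(\tau^2)$ on $W$.

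Lemma C.1 gives, at every step,
$$
\mathbb E\big(\sqrt{\lambda_j}\theta_{s,j}-u_j(s)\big)^2=\widetilde O(1/n). \tag{14}
$$
So the signal coordinates contribute $\widetilde O(\tau^4+1/n)$ to the risk.

*Coordinate 1.* The true input to the background is $h_s=\sum_{j=2,3}z_{i_sj}\sqrt{\lambda_j}\theta_{s-1,j}-\varepsilon_{i_s}$. By the definition of the residual,
$$
z_{i_s1}\theta_{s-1,1}=\big((R-I+CR)h\big)_s .
$$
The average of $\theta_{s-1,1}$ over $W$ therefore equals $g^\top h$, where $g$ depends only on the background and $\|g\|^2=O(1/n)$. Given the background, $\bar h$ is linear in independent centered variables, each of which appears at $K$ steps. Hence $\mathbb E(g^\top\bar h)^2=O(K/n)$. By (14), $\mathbb E\|h-\bar h\|^2=\widetilde O(1)$. So this coordinate contributes $\widetilde O(1/n)$.

Since $a\le1/4$, the total is $\widetilde O(n^{-4a})$. ∎

*Proof of part 4.* Apply Theorem 3.2 with $k=3$, $\eta=1/2$, $L=\lceil\log_2n\rceil$ and $m=\lfloor n/L\rfloor$. Here $D^{[3]}\le4$ and $D_1^{[3]}=3+\tau n\ell=o(m)$. The resulting bound is $O(\ell^2/n)$, and the complement of $\mathcal G$ contributes negligibly. ∎
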